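\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hP}{\widehat{\Phi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{Gradient Noise Lets the Half-Space Method Find the\\ Minimal Architecture of Normalized Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In deep learning, group sparsity is usually imposed on filters that are followed by a normalization layer. The loss then ignores the norms being penalized, and the regularized problem has no stationary point with a nonzero filter. Guarantees that identify the support of a stationary point therefore say nothing about this application. We prove that the Half-Space Stochastic Projected Gradient (HSPG) method, run in forward--backward sweeps with a small perturbation, nevertheless prunes smooth normalized residual networks. Sampling noise turns the group lasso into a concave $\ell_{2/3}$ penalty on the gradient noise of the filters. In polynomial time, and with an arbitrarily small increase of the training objective, the method removes filters until the contributions of the survivors are linearly independent. If the infinite-width problem has a unique nondegenerate solution, then from any nearly optimal network, however wide, the method ends with exactly the minimal number of filters in every block. Our condition on the noise is verified for weight-normalized sigmoid networks. With exact gradients, the same method deletes every filter.
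\end{abstract}

\section{Introduction}

A standard way to obtain a small neural network is to train a large one with a group-sparsity penalty on its filters and to discard the filters that vanish \citep{wen}. Stochastic proximal methods rarely produce exact zeros, and \citet{hspg} designed the HSPG method to produce them. They showed that it identifies the zero groups of a nearby minimizer, and reported that it removes most filters of ResNet18 and MobileNetV1 at essentially unchanged accuracy. They closed by asking how group sparsity can be used to find optimal architectures. Both of these networks, however, normalize the output of every convolution. As we now explain, this takes them outside the theory of that paper and of its successors.

\textbf{Problem Setting.} The training problem is
\begin{equation}\label{prob}
\min_{x\in\R^n}\Big\{\Psi(x):=f(x)+\lambda\Omega(x)=\avg f_i(x)+\lambda\sum_{g\in\G}\norm{[x]_g}\Big\},
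\end{equation}
where the disjoint groups $g\in\G$ are the filters, and some variables may lie in no group. Call the network \emph{normalized} if no $f_i$ changes when a filter is multiplied by a positive number. This holds for weight normalization \citep{salimans} and, apart from a small stabilizing constant, for batch normalization \citep{ioffe}. Differentiating the invariance gives, whenever $[x]_g\ne0$,
\begin{equation}\label{euler}
[x]_g^\top[\nabla f_i(x)]_g=0,\qquad\text{hence}\qquad \norm{[\nabla\Psi(x)]_g}\ge\lambda .
\end{equation}
Thus \emph{no stationary point of \eqref{prob} has a nonzero filter}. Moreover, shrinking all filters makes the penalty arbitrarily small without changing the network, so the penalty expresses no preference between architectures. We ask why a stochastic method should prune at all in this situation, and which architecture it returns.

\textbf{Literature Review.} Support identification is known for dual averaging \citep{leewright,huang}, for variance-reduced methods \citep{dai}, and for a normal-map method on nonconvex problems \citep{qiu}. Like the analysis of \citet{hspg}, these results concern the support of a stationary point, so \eqref{euler} makes them uninformative here. They also do not show that the support is small. Minimal or sparsest architectures have been obtained for \emph{global} minimizers of penalized problems with one hidden layer \citep{ho,nakhleh}. Concave penalties are known to limit the support of local minimizers \citep{cxy,pieper}, and we use the same principle. Pruning by sampling has error bounds \citep{liebenwein}, but does not identify a minimal width.

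That penalizing normalized filters is questionable was pointed out by \citet{ye}. The growth of such filters under gradient steps, and its balance with weight decay, are studied by \citet{laarhoven}, \citet{arora} and \citet{liwangyu}. The modified objective that we use is due to \citet{smith}. Rigorous long-time analyses of the implicit regularization of SGD reach first-order stationarity under label noise \citep{damian}, or assume a smooth manifold of minimizers \citep{liwangarora}. \citet{collapse} give conditions under which gradient noise makes simpler subnetworks locally attractive. We know of no earlier result that determines the width returned by group-sparse training of a normalized network.

\textbf{Our Contributions.} We work with smooth residual networks of any fixed depth. The step size, the penalty weight and the batch size are all constant.
\begin{itemize}[leftmargin=*]
\item \emph{Mechanism:} HSPG approaches stationarity for an objective in which $\lambda\Omega$ is replaced by a multiple of $(\alpha\lambda^2)^{1/3}\sum_g\sigma_g^{2/3}$. Here $\alpha$ is the step size and $\sigma_g$ is the gradient noise of filter $g$. Without sampling noise, the method deletes all filters, in the order of their initial norms (Proposition~\ref{prop:exact}).
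\item \emph{Pruning Guarantee:} From any initial network, HSPG removes all linear redundancy among the filters in polynomial time, while the training objective rises by at most a prescribed amount (Theorem~\ref{thm:main}). For sigmoid networks with filters of fixed size, the final width is polylogarithmic in the initial one (Corollary~\ref{cor}).
\item \emph{Architecture Identification:} Under a nondegeneracy condition, HSPG turns every nearly optimal network into one with exactly the minimal width in each block (Theorem~\ref{thm:arch}). The initial weights need not be close to a sparse vector.
\end{itemize}

\section{The HSPG method on normalized networks}

\paragraph{Networks.} The filters are divided into blocks $\G_1,\dots,\G_D$. Filter $g$ has norm $r_g=\norm{[x]_g}$ and direction $u_g=[x]_g/r_g$. It comes with a scale $\gamma_g\in\R$ and an outgoing weight vector $a_g$. The vector $y$ collects all $\gamma_g$ and $a_g$, and $x$ consists of the filters and $y$. On instance $i$ the network starts from a given $h_i^0\in\R^d$ and computes
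\begin{equation}\label{net}
h_i^l=h_i^{l-1}+\sum_{g\in\G_l,\ [x]_g\neq0}c_{i,g}(h_i^{l-1}),\qquad
c_{i,g}(h)=\gamma_g\,\varphi_{l,i}(u_g,h)\,a_g .
\end{equation}
The matrix-valued map $\varphi_{l,i}$ describes the filtering and the activation. The instance function is
\[
f_i(x)=\ell_i(h_i^D)+\tfrac\mu2\norm{y}^2,\qquad \mu>0,
\]
so weight decay acts on the variables that are not normalized. An instance can be one sample, or one mini-batch of a fixed partition of the data. The \emph{free} variables are $y$ and the nonzero filters, and all gradients are taken in them. The \emph{width} $w_l(x)$ is the number of nonzero filters in block $l$.

\paragraph{Algorithm.} Algorithm~\ref{alg:step} is the Half-Space Step of \citet{hspg}. Algorithm~\ref{alg:outer} applies it to the instances in some order and then in the reverse order, as in \citet{rajput}. It then adds a small Gaussian vector. Some perturbation is necessary, since identical units would otherwise stay identical.

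\begin{algorithm}[h]
\caption{HSPG in forward--backward sweeps.}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$; $\alpha,\lambda,\tau>0$; $\epsilon\in[0,1)$; number of epochs $K$. Set $\eta=2N\alpha$.
\For{$k=0,\dots,K-1$}
\State Take an ordering $i_1,\dots,i_N$ of the instances (fixed or reshuffled), and set $z\gets x_k$.
\For{$i=i_1,\dots,i_N,i_N,\dots,i_1$}
\State $z\gets\text{Half-Space}(z,i)$ by Algorithm~\ref{alg:step}.
\EndFor
\State $x_{k+1}\gets z+\sqrt{2\tau\eta}\,\zeta_k$, where $\zeta_k$ is standard Gaussian on the free variables of $z$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Half-Space Step at $z$ on instance $i$.}\label{alg:step}
\begin{algorithmic}[1]
\State $\tilde z\gets z-\alpha\nabla(f_i+\lambda\Omega)(z)$; zero filters stay zero.
\For{each $g\in\G$ with $[z]_g\ne0$}
\If{$[\tilde z]_g^\top[z]_g<\epsilon\norm{[z]_g}^2$} $[\tilde z]_g\gets0$.
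\EndIf
\EndFor
\State \textbf{Return} $\tilde z$.
\end{algorithmic}
\end{algorithm}

By \eqref{euler}, the test in Algorithm~\ref{alg:step} removes a filter exactly when its norm is below
\[
\rho:=\alpha\lambda/(1-\epsilon)
\]
(Appendix~\ref{app:region}). The test is thus a truncation. It is useful because the stochastic dynamics makes the norm of a filter reflect its importance.

\begin{lemma}\label{lem:sweep}
Let $\lambda=O(\alpha)$. A sweep that starts at $x$ and removes no filter ends at $x-\eta\nabla\Phi(x)+O(\alpha^3)$, where
\begin{equation}\label{Phi}
\Phi=f+\lambda\Omega+\frac\alpha4\cdot\avg\norm{\nabla f_i}^2-\frac\eta4\norm{\nabla f}^2 .
\end{equation}
The implied constant is polynomial in $N$, $\lambda/\alpha$ and bounds on three derivatives of $f_i$ and $\Omega$ near $x$.
\end{lemma}

\textbf{Intuition:} Define the \emph{gradient noise} of a nonzero filter by
\[
\sigma_g(x)^2:=r_g^2\cdot\avg\norm{[\nabla f_i(x)]_g}^2 .
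\]
It does not depend on the norms of the filters. Apart from its last term, $\Phi$ depends on $r_g$ only through $\lambda r_g+\alpha\sigma_g^2/(4r_g^2)$. This is least at $r_g^3=\alpha\sigma_g^2/(2\lambda)$, and substituting gives the effective objective
\begin{equation}\label{E}
E=f+\frac32\Big(\frac{\alpha\lambda^2}{2}\Big)^{1/3}\sum_{g:\,[x]_g\ne0}\sigma_g^{2/3}+\frac\alpha4\cdot\avg\norm{\nabla_yf_i}^2 .
\end{equation}
If redundant filters trade their shares of the output, each $\sigma_g$ is proportional to its share. The middle term is then strictly concave, and favors giving some filter no share at all. A penalty $\sum_gr_g^p$ would lead to the exponent $2p/(p+2)$, so this concavity is present for the group lasso and absent for weight decay.

\section{Convergence Analysis}

\textbf{Notations:} Let $p_i^l$ be the gradient of $\ell_i(h_i^D)$ with respect to $h_i^l$. For a nonzero filter $g\in\G_l$, define its size and its first-order saliency by
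\[
m_g:=\gamma_g^2+\norm{a_g}^2,\qquad \beta_g:=\avg (p_i^l)^\top c_{i,g}(h_i^{l-1}).
\]
Its \emph{contribution} is what it adds to the forward and backward passes:
\[
\Big(c_{i,g}(h_i^{l-1}),\ \ \partial_hc_{i,g}(h_i^{l-1})^\top p_i^l\Big)_{i=1}^N\in\R^{2Nd}.
\]
The matrix $A_l(x)$ has these vectors as its $w_l(x)$ columns. Put $R:=\alpha^{0.55}$. We call $x$ \emph{redundant} if $\norm{A_l(x)\omega}\le R$ for some block $l$ and unit vector $\omega$, and \emph{irredundant} otherwise. Finally, let $B:=\sqrt{2(f(x_0)+1)/\mu}$.

\begin{assumption}\label{as:smooth}
The maps $\ell_i\ge0$ and $\varphi_{l,i}$ are smooth, $\norm{h_i^0}\le1$, and $\varphi_{l,i}$ has operator norm at most $1$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a constant $P_0$ such that $|\beta_g|\le\frac\mu4m_g+P_0\sigma_g$ for every nonzero filter, whenever $\norm y\le B+1$.
\end{assumption}

\textbf{Remark:} Assumption~\ref{as:noise} says that the instances cannot all be satisfied with the direction of a useful filter. Section~\ref{sec:example} derives it from a condition on the data. We do not assume convexity, interpolation, a model of the noise covariance, or any regularity of the set of minimizers.

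Fix an accuracy $\delta\in(0,\frac12]$. The \emph{problem size} $P\ge2$ is any upper bound on the following quantities:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $n$, $N$, $d$, $B$, $P_0$ and $1/\delta$;
\item $\mu$, $\lambda/\alpha$, the norms of the nonzero filters of $x_0$, and the reciprocals of these;
\item the derivatives of order at most four of $\ell_i(h)$ and $\varphi_{l,i}(z/\norm z,h)$, for $\norm z=1$ and $\norm h\le1+(B+1)^2$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. There are constants $C_1,C_2$, depending only on the depth $D$, with the following property. Run Algorithm~\ref{alg:outer} with
\[
\alpha\le P^{-C_2},\qquad \epsilon=1-\alpha\lambda P^{C_1},\qquad \tau=\alpha^{2.5},\qquad K=\lceil\alpha^{-4.6}\rceil .
\]
Then, with probability at least $1-\alpha$:
\begin{enumerate}[label=(\roman*)]
\item $f(x_k)\le f(x_0)+\delta$ for all $k\le K$.
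\item For all but $\delta K$ of the epochs $k<K$, the iterate $x_k$ is irredundant, $\norm{\nabla E(x_k)}\le\delta\alpha$, and every nonzero filter satisfies $|\alpha\sigma_g^2/(2\lambda r_g^3)-1|\le\delta$.
\end{enumerate}
In particular $w_l(x_K)\le2Nd$ for every $l$, whatever the initial widths.
\end{theorem}

\textbf{Remark:} Part (ii) is a second-order statement, and standard saddle-escape bounds \citep{jin} do not give it. At a redundant point the negative curvature of $\Phi$ is only of order $\alpha$. Those bounds need gradient errors well below the square of the curvature. Here Lemma~\ref{lem:sweep} leaves an error of order $\alpha^2$ in the gradient, and this error need not be a gradient itself. We use instead that the concavity persists on a ball of radius $R\gg\alpha$, and compare the law of the iterates with that of a chain run backward in time. The comparison is a discrete form of the fluctuation theorem of statistical physics \citep{seifert}.

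We next determine the final architecture. Allow infinitely wide blocks by replacing the sum in \eqref{net} with $\int\varphi_{l,i}(u,h_i^{l-1})\,\nu_l(du)$, where $\nu_l$ is a vector measure on the unit sphere. Define
\[
\F(\nu)=\avg\ell_i(h_i^D)+\mu\sum_{l=1}^D\norm{\nu_l}_{\rm TV},\qquad
\psi_l(u)=-\avg\varphi_{l,i}(u,h_i^{l-1})^\top p_i^l .
\]
A network $x$ gives the measures $\nu_l=\sum_g\gamma_ga_g\,\mathrm{Dirac}(u_g)$, and $\F(\nu)\le f(x)$. Conversely, finitely supported measures come from a network with $f(x)=\F(\nu)$, obtained by taking $|\gamma_g|=\norm{a_g}$.

\begin{assumption}\label{as:nondeg}
$\F$ has a unique minimizer $\nu^*$, and $\nu_l^*$ consists of $w_l^*<\infty$ atoms. At $\nu^*$, the function $\norm{\psi_l}^2$ equals $\mu^2$ at these atoms, has negative definite Hessian there, and is less than $\mu^2$ elsewhere on the sphere.
\end{assumption}

This is the usual nondegeneracy condition for sparse measures \citep{duval,chizat}, imposed on each block. It is the infinite-width form of strict complementarity.

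\begin{theorem}\label{thm:arch}
Suppose Assumptions~\ref{as:smooth}--\ref{as:nondeg} hold. There is $\delta_0>0$, depending only on the infinite-width problem, such that the following holds. Let $x_0$ be a network of any widths with $f(x_0)\le\F(\nu^*)+\delta_0$, and let $\delta\le\delta_0$. With the parameters of Theorem~\ref{thm:main}, and with probability at least $1-\alpha$,
\[
f(x_K)\le f(x_0)+\delta\qquad\text{and}\qquad w_l(x_K)=w_l^*\quad\text{for all } l=1,\dots,D .
\]
These widths are minimal: every network with $f(x)\le\F(\nu^*)+2\delta_0$ has $w_l(x)\ge w_l^*$ for all $l$.
\end{theorem}

\textbf{Remark:} Minimizing $f$ does not give this conclusion. Replacing a unit by $j$ copies, with $\gamma_g$ and $a_g$ divided by $\sqrt j$, leaves $f$ unchanged. So $f$ has global minimizers of arbitrarily large width as soon as $\nu^*\neq0$. Truncating small filters of $x_0$ does not give it either, since their norms are arbitrary. The next result shows that the sampling noise is essential.

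\begin{proposition}\label{prop:exact}
Suppose Assumption~\ref{as:smooth} holds. Fix $x_0$, the ratio $\lambda/\alpha$, and a threshold $\rho$ below the norms of the nonzero filters of $x_0$. Run Algorithm~\ref{alg:outer} with $\tau=\alpha^{2.5}$ and with $\nabla f$ in place of every $\nabla f_i$. As $\alpha\to0$, with probability tending to one, every nonzero filter $g$ is removed after
$(\norm{[x_0]_g}-\rho+o(1))/(\eta\lambda)$ epochs, whatever the data.
\end{proposition}

\section{Weight-Normalized Sigmoid Networks}\label{sec:example}

We give a class of networks to which Theorem~\ref{thm:main} applies under conditions on the data alone. Each instance is one sample with a unit input vector $z_i$. Every filter has $q$ entries and reads both the current state and the input:
\[
\varphi_{l,i}(u,h)=\varsigma\big(u^\top(h,z_i)\big)I_d,\qquad \varsigma(t)=1/(1+e^{-t}).
\]

\begin{corollary}\label{cor}
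Let the losses be smooth, nonnegative and $1$-Lipschitz, and let $\norm{h_i^0}\le1$. Suppose the sine of the angle between any two inputs is at least $\theta>0$, and $N\ge2(1+(B+1)^2)^{D-1}/\mu$. Then Assumption~\ref{as:noise} holds with $P_0=C/\theta$, where $C$ depends only on $B$. On the event of Theorem~\ref{thm:main},
\[
f(x_K)\le f(x_0)+\delta\qquad\text{and}\qquad w_l(x_K)\le\min\big\{2Nd,\ d\,(C\log(1/\alpha))^q\big\}\quad\text{for all }l.
\]
\end{corollary}

Take $\alpha=P^{-C_2}$, and hold $B,D,d,q,\mu$ and the smoothness of the losses fixed. A network with $M$ unit-norm filters, trained with $\lambda=\alpha$, is then reduced in polynomial time to $O(\log^q(MN/(\theta\delta)))$ filters.

\section{Conclusions and Future Work}

On normalized networks the objective \eqref{prob} does not select an architecture, but the stochastic method applied to it does. We identified the penalty that the method creates and proved that it removes redundant filters. Under nondegeneracy, it leaves exactly the minimal number in each block.

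The results have clear limits. The polynomial bounds are far from practical, and we ran no experiments. The proofs need smooth activations, forward--backward sweeps and a value of $\epsilon$ close to $1$. Batch statistics fit the model \eqref{net} if the stabilizing constant is applied after the filter is normalized, but we have not verified Assumption~\ref{as:noise} for them. Extending the theorems to ReLU networks, to independent sampling and to the large step sizes used in practice remains open.

\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2019)]{arora} S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. \emph{ICLR}, 2019.
\bibitem[Chen et al.(2023)]{collapse} F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[Chen et al.(2020)]{hspg} T. Chen, G. Wang, T. Ding, B. Ji, S. Yi, Z. Zhu. Half-space proximal stochastic gradient method for group-sparsity regularized problem. arXiv:2009.12078, 2020.
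\bibitem[Chen et al.(2010)]{cxy} X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 2010.
\bibitem[Chizat(2022)]{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 2022.
\bibitem[Dai et al.(2023)]{dai} Y. Dai, G. Wang, F. E. Curtis, D. P. Robinson. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. arXiv:2302.06790, 2023.
\bibitem[Damian et al.(2021)]{damian} A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Duval and Peyr\'e(2015)]{duval} V. Duval, G. Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 2015.
\bibitem[Ho and Dinh(2021)]{ho} L. S. T. Ho, V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.
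\bibitem[Huang and Lee(2022)]{huang} Z.-S. Huang, C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. \emph{ICLR}, 2022.
\bibitem[Ioffe and Szegedy(2015)]{ioffe} S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem[Jin et al.(2021)]{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM}, 2021.
\bibitem[Lee and Wright(2012)]{leewright} S. Lee, S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. \emph{JMLR}, 2012.
\bibitem[Li et al.(2022a)]{liwangarora} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Li et al.(2022b)]{liwangyu} Z. Li, T. Wang, D. Yu. Fast mixing of stochastic gradient descent with normalization and weight decay. \emph{NeurIPS}, 2022.
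\bibitem[Liebenwein et al.(2020)]{liebenwein} L. Liebenwein, C. Baykal, H. Lang, D. Feldman, D. Rus. Provable filter pruning for efficient neural networks. \emph{ICLR}, 2020.
\bibitem[Nakhleh and Nowak(2025)]{nakhleh} J. Nakhleh, R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
\bibitem[Pieper and Petrosyan(2020)]{pieper} K. Pieper, A. Petrosyan. Nonconvex regularization for sparse neural networks. arXiv:2004.11515, 2020.
\bibitem[Qiu et al.(2023)]{qiu} J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828, 2023.
\bibitem[Rajput et al.(2022)]{rajput} S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? \emph{ICLR}, 2022.
\bibitem[Salimans and Kingma(2016)]{salimans} T. Salimans, D. P. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. \emph{NeurIPS}, 2016.
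\bibitem[Seifert(2005)]{seifert} U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. \emph{Phys. Rev. Lett.}, 2005.
\bibitem[Smith et al.(2021)]{smith} S. L. Smith, B. Dherin, D. G. T. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
\bibitem[van Laarhoven(2017)]{laarhoven} T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.
\bibitem[Wen et al.(2016)]{wen} W. Wen, C. Wu, Y. Wang, Y. Chen, H. Li. Learning structured sparsity in deep neural networks. \emph{NeurIPS}, 2016.
\bibitem[Ye et al.(2018)]{ye} J. Ye, X. Lu, Z. Lin, J. Z. Wang. Rethinking the smaller-norm-less-informative assumption in channel pruning of convolution layers. \emph{ICLR}, 2018.
\end{thebibliography}

\appendix

\section{Projection Region}\label{app:region}

Let $r=\norm{[z]_g}>0$ in Algorithm~\ref{alg:step}. By \eqref{euler}, the gradient of $f_i$ is orthogonal to the filter, so
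\begin{equation}\label{pyth}
[\tilde z]_g^\top[z]_g=r^2-\alpha\lambda r,\qquad
\norm{[\tilde z]_g}^2=(r-\alpha\lambda)^2+\alpha^2\norm{[\nabla f_i(z)]_g}^2 .
\end{equation}
The first identity shows that the filter is removed if and only if $r<\rho$. In Theorem~\ref{thm:main} we have $\rho=P^{-C_1}$.

\section{The Modified Objective}

\paragraph{Conventions.} In $P^{O(1)}$ the exponent depends only on $D$. The constant $C_1$ is fixed in Lemma~\ref{lem:removal}. We write $\Ot(U)$ for a quantity of size at most $U\,(P\rho^{-1}\log(1/\alpha))^{O(1)}$. The constant $C_2$ is chosen last. It makes each of the finitely many quantities $\Ot(\alpha^c)$, $c>0$, that occur below smaller than any required power of $1/P$.

If $\norm y\le B+1$, then $\norm{h_i^l}\le1+(B+1)^2$ and $\sigma_g\le P^{O(1)}$. Fix $\bar r=P^{O(1)}$ such that $\bar r\ge P$ and $\alpha\sigma_g^2/(2\lambda\bar r^3)\le\frac12$ on this set. Define
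\begin{align*}
\X&=\{x:\ \norm y\le B,\ \text{all nonzero filters have norm in }[3\rho/4,\ \bar r+1]\},\\
\X^+&=\{x:\ \norm y\le B+1,\ \text{all nonzero filters have norm in }[\rho/2,\ \bar r+2]\}.
\end{align*}
By the chain rule, $f_i$ and $\Omega$ have derivatives of size $\Ot(1)$ up to order four on $\X^+$. Hence $\Phi-f$ and its first three derivatives are $\Ot(\alpha)$ there.

\subsection{Proof of Lemma~\ref{lem:sweep}}

Let $f_{(1)},\dots,f_{(2N)}$ be the instance functions in the order of the sweep. By Taylor's formula and $\lambda=O(\alpha)$, the sweep ends at
\[
x-\eta\nabla(f+\lambda\Omega)+\alpha^2\sum_{j<j'}\nabla^2f_{(j')}\nabla f_{(j)}+O(\alpha^3),
\]
where all derivatives are taken at $x$. The order is a palindrome, so the sum over $j<j'$ equals the sum over $j>j'$. Each is therefore half of the full sum minus the diagonal, and the second-order term is
\[
\frac{\alpha^2}2\Big(4N^2\,\nabla^2f\,\nabla f-2\sum_i\nabla^2f_i\nabla f_i\Big)
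=\eta\,\nabla\Big(\frac\eta4\norm{\nabla f}^2-\frac\alpha4\cdot\avg\norm{\nabla f_i}^2\Big).
\]
This proves the lemma. \qed

\subsection{Redundancy Gives Concavity on a Large Ball}

\begin{lemma}\label{lem:concave}
There is $\Lambda=\Ot(1)$ with the following property. For every redundant $\bar x\in\X$ there is a unit vector $e$ in the free variables such that
\[
e^\top\nabla^2\Phi(x)e\le-\alpha/\Lambda+\Lambda\norm{\nabla\Phi(x)}
\]
for all $x$ that have the same zero filters as $\bar x$ and satisfy $\norm{x-\bar x}\le R$.
\end{lemma}

\begin{proof}
Take a block $l$ and a unit vector $\omega$ with $\norm{A_l(\bar x)\omega}\le R$. Then $\norm{A_l(x)\omega}=\Ot(R)$ on the whole ball. Put $t_g=1+t\omega_g$ for the nonzero filters of block $l$. Define a curve $x(t)$ through $x$ by
\[
\gamma_g\mapsto t_g^{1/2}\gamma_g,\qquad a_g\mapsto t_g^{1/2}a_g,\qquad [x]_g\mapsto t_g^{2/3}[x]_g .
\]
Along the curve $h_i^{l-1}$ is constant, and $c_{i,g}$ is multiplied by $t_g$. Hence
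\[
h_i^l(t)=h_i^l+t\sum_g\omega_gc_{i,g},\qquad
p_i^{l-1}(t)=p_i^l(t)+\sum_gt_g\,(\partial_hc_{i,g})^\top p_i^l(t),
\]
and $p_i^l(t)$ is a smooth function of $h_i^l(t)$. Since $A_l(x)\omega=\Ot(R)$, the first two derivatives of $h_i^l$, $p_i^l$ and $p_i^{l-1}$ at $t=0$ are $\Ot(R)$.

We bound the second derivative at $t=0$ of each term of \eqref{Phi}.
\begin{itemize}[leftmargin=*]
\item The weight decay and $h_i^l(t)$ are affine in $t$. So $f$ contributes $\Ot(R^2)$.
\item The term $\lambda\Omega$ contributes $-\frac29\lambda\sum_g\omega_g^2r_g\le-\lambda\rho/9$.
\item In $\norm{\nabla f_i}^2$, the gradients of later blocks depend on $t$ only through $h_i^l$, and those of earlier blocks only through $p_i^{l-1}$. They contribute $\Ot(R)$. In block $l$, first hold $p_i^l$ fixed. Then the squared gradient in $(\gamma_g,a_g)$, including the weight decay, is multiplied by $t_g$. The squared gradient in $[x]_g$ is multiplied by $t_g^2t_g^{-4/3}=t_g^{2/3}$. Both factors are concave in $t$. Letting $p_i^l$ vary adds $\Ot(R)$. So the third term of \eqref{Phi} contributes at most $\Ot(\alpha R)$.
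\item The last term contributes at most $-\frac\eta2\nabla f^\top\frac{d^2}{dt^2}\nabla f(x(t))=\Ot(\alpha\norm{\nabla f})$.
\end{itemize}
Write $X(x)=x'(0)$. We have $x''(0)=\Ot(1)$, $\norm{\nabla f}\le\norm{\nabla\Phi}+\Ot(\alpha)$ and $\alpha\le R$. Therefore
\begin{equation}\label{curve}
X(x)^\top\nabla^2\Phi(x)X(x)\le-\lambda\rho/9+\Ot\big(R^2+\norm{\nabla\Phi(x)}\big).
\end{equation}

It remains to freeze the direction. The map $X$ is linear with norm at most $1$. So $v=X(\bar x)-X(x)$ has norm at most $R$, and it involves only the variables of block $l$. Differentiate the identity
\[
X(x)^\top\nabla f(x)=\avg(p_i^l)^\top\sum_g\omega_gc_{i,g}+\frac\mu2\sum_g\omega_gm_g
\]
in the direction $v$. On the right, the variation of $p_i^l$ gives $\Ot(R^2)$. The variations of $c_{i,g}$ and $m_g$ give $\omega_g$ times the derivative of $f$ along the part of $v$ that belongs to unit $g$. Their sum is at most $R\norm{\nabla f}$ in absolute value. On the left we obtain $X(v)^\top\nabla f+X(x)^\top\nabla^2f\,v$. Hence
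\[
X(x)^\top\nabla^2\Phi(x)\,v=\Ot\big(R^2+\norm{\nabla\Phi(x)}\big).
\]
Also $v^\top\nabla^2\Phi\,v=\Ot(R^2)$. So \eqref{curve} remains true with $X(\bar x)$ in place of $X(x)$. Finally, $\rho/2\le\norm{X(\bar x)}=\Ot(1)$, $\lambda\ge\alpha/P$ and $R^2=\alpha^{1.1}$. Take $e=X(\bar x)/\norm{X(\bar x)}$.
\end{proof}

\section{Convergence Analysis Proof}

Condition on the orderings, so that only the $\zeta_k$ are random. Let $k^*$ be the first $k$ at which $\norm y>B$ or some filter has norm above $\bar r+1$, or $K$ if there is no such $k\le K$. All sums are stopped at $k^*$. An interval of epochs is \emph{quiet} if no filter is removed in it. Its \emph{duration} is $\eta$ times the number of its epochs.

We use three standard bounds, each simultaneously for all intervals of epochs.
\begin{enumerate}[label=(P\arabic*)]
\item $\norm{\zeta_k}=\Ot(1)$.
\item For predictable vectors $b_k$ and a numerical constant $c>0$,
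\[
\sum_k\sqrt{2\tau\eta}\,b_k^\top\zeta_k\le c\,\eta\sum_k\norm{b_k}^2+\Ot(\tau).
\]
This is Markov's inequality for the exponential martingale with parameter $c/\tau$.
\item A sum of $j$ martingale differences with conditional subexponential norms $\Ot(1)$ is $\Ot(\sqrt j)$. This is Bernstein's inequality.
\end{enumerate}
The logarithms in $\Ot$ let each use of these bounds on one interval, and each use of \eqref{markov} below, fail with probability at most $e^{-\log^2\alpha}$. There are $\alpha^{-O(1)}$ uses. So all of them hold with probability at least $1-\alpha$, and we work on that event.

Apart from removals, an epoch moves $x$ by $\Ot(\alpha)$. A filter that passes the test has norm at least $\rho$. Hence $x_k\in\X$ for $k<k^*$, and all steps up to $k^*$ take place in $\X^+$. Write $G_k=\nabla\Phi(x_k)$ and $H_k=\nabla^2\Phi(x_k)$. By Lemma~\ref{lem:sweep}, a quiet epoch satisfies
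\begin{equation}\label{chain}
s_k:=x_{k+1}-x_k=-\eta G_k+\xi_k+\sqrt{2\tau\eta}\,\zeta_k,\qquad \xi_k=\Ot(\alpha^3),
\end{equation}
where $\xi_k$ is determined by $k$ and $x_k$. The Gaussian term is $\Ot(\alpha^{1.75})$. Our potential function is
\[
\hP:=\Phi-\tfrac\eta4\norm{\nabla\Phi}^2=f+\Ot(\alpha).
\]

\subsection{Sufficient Decrease}

\begin{lemma}\label{lem:rough}
If $k<k'\le k^*$ and the epochs $k,\dots,k'-1$ are quiet, then
\[
\hP(x_{k'})-\hP(x_k)\le-\frac\eta4\sum_{t=k}^{k'-1}\norm{G_t}^2+\Ot(\tau)\big(1+\eta(k'-k)\big).
\]
\end{lemma}

\begin{proof}
We have $\nabla\hP(x_t)=(I-\frac\eta2H_t)G_t$ and $\nabla^2\hP=\Ot(1)$. Taylor's formula, \eqref{chain} and Young's inequality give
\[
\hP(x_{t+1})-\hP(x_t)\le-\tfrac34\eta\norm{G_t}^2+\sqrt{2\tau\eta}\,\nabla\hP(x_t)^\top\zeta_t+\Ot(\tau\eta).
\]
Sum over $t$ and apply (P2) with $c=\frac14$.
\end{proof}

The error in Lemma~\ref{lem:rough} grows at rate $\tau$ per unit of duration, whereas redundancy will only guarantee a decrease at rate about $\alpha\tau$. The next lemma removes this growth. Put $J=\lceil\alpha^{-2.2}\rceil$ and $T=\eta J$, so that $\alpha^{-1.2}\le T=\Ot(\alpha^{-1.2})$.

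\begin{lemma}\label{lem:window}
Let $1\le j\le J$ and $k+j\le k^*$, and suppose the epochs $k,\dots,k+j-1$ are quiet. Then:
\begin{enumerate}[label=(\roman*)]
\item $\hP(x_{k+j})\le\hP(x_k)+\alpha^{2.45}$;
\item if $j=J$ and $x_k$ is redundant, then $\hP(x_{k+J})\le\hP(x_k)-\alpha^{2.35}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history up to epoch $k$, and shift indices so that $k=0$. Let $S_j=\eta\sum_{t<j}\norm{G_t}^2$. If $S_j>\alpha$, then Lemma~\ref{lem:rough} and $\tau T=\Ot(\alpha^{1.3})$ give
\begin{equation}\label{big}
\hP(x_j)-\hP(x_0)\le-\alpha/8,
\end{equation}
which implies both claims. So suppose $S_j\le\alpha$. With $\bar s_t=-\eta G_t+\xi_t$, we then have
\begin{equation}\label{errors}
\sum_{t<j}\norm{s_t}^3=\Ot(\alpha^3),\qquad
\eta\sum_{t<j}\norm{\bar s_t}^2=\Ot(\alpha^3),\qquad
\frac1\eta\sum_{t<j}\norm{\xi_t}^2=\Ot(\alpha^{2.8}).
\end{equation}
All three sums are at most $\tau$.

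\emph{Step 1: comparison with a backward chain.} Let $V$ be a vector field chosen as a function of $x_0$. Let $Q(x',\cdot)$ be the Gaussian density with mean $x'-\eta(\nabla\Phi+V)(x')$ and covariance $2\tau\eta I$. Let $\Pi_t(x_t,\cdot)$ be the Gaussian density of $x_{t+1}$ in \eqref{chain}. Both are densities in the free variables of $x_0$. Let $\mathcal A$ be the set of quiet paths $(x_1,\dots,x_j)$ in $\X^+$. Then
\[
\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{t<j}\frac{Q(x_{t+1},x_t)}{\Pi_t(x_t,x_{t+1})}\Big]
=\int_{\mathcal A}\prod_{t<j}Q(x_{t+1},x_t)\,dx_1\cdots dx_j\le e^{\Ot(1)}.
\]
For the inequality, bound $Q(x_1,x_0)$ by $(4\pi\tau\eta)^{-n/2}$. Then integrate $x_1,\dots,x_{j-1}$ in this order, each against a probability density. Finally integrate $x_j$ over a set of volume $e^{\Ot(1)}$. By Markov's inequality, except with probability $e^{-\log^2\alpha}$, a path in $\mathcal A$ satisfies
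\begin{equation}\label{markov}
\tau\sum_{t<j}\log\frac{\Pi_t(x_t,x_{t+1})}{Q(x_{t+1},x_t)}\ge-\Ot(\tau).
\end{equation}
Write $V_t=V(x_t)$. Including the factor $\tau$, the $t$-th term of this sum equals
\begin{align*}
&\frac{\norm{s_t-\eta G_{t+1}}^2-\norm{s_t+\eta G_t}^2}{4\eta}
+\frac{\norm{\xi_t}^2+2\sqrt{2\tau\eta}\,\xi_t^\top\zeta_t}{4\eta}+W_t,\\
&\text{where}\quad W_t:=\tfrac12(\eta G_{t+1}-s_t)^\top V_{t+1}+\tfrac\eta4\norm{V_{t+1}}^2 .
\end{align*}
The first fraction is
\[
-\tfrac12s_t^\top(G_t+G_{t+1})+\tfrac\eta4\big(\norm{G_{t+1}}^2-\norm{G_t}^2\big)
=\hP(x_t)-\hP(x_{t+1})+\Ot(\norm{s_t}^3),
\]
by the trapezoidal rule. By (P2) and \eqref{errors}, the second fractions sum to at most $\Ot(\tau)$. Hence
\begin{equation}\label{master}
\hP(x_j)-\hP(x_0)\le\Ot(\tau)+\sum_{t<j}W_t .
\end{equation}
The choice $V=0$ proves (i).

\emph{Step 2: the path leaves the ball.} Assume now the hypotheses of (ii), and $S_J\le\alpha$. Suppose $\norm{x_{j'}-x_0}>R$ for some $j'\le J$. Apply \eqref{master} at time $j'$ to the $2n$ or fewer constant fields $V$ that equal $\pm R/(T\sqrt n)$ times a coordinate vector. One of them satisfies $V^\top(x_{j'}-x_0)\ge R^2/(nT)$. By \eqref{chain} and (P3),
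\begin{align*}
\sum_{t<j'}(\eta G_{t+1}-s_t)
&=-2(x_{j'}-x_0)+\eta(G_{j'}-G_0)+\sum_{t<j'}\big(\xi_t+\sqrt{2\tau\eta}\,\zeta_t\big)\\
&=-2(x_{j'}-x_0)+\Ot(\alpha^{0.65}).
\end{align*}
Since $R=\alpha^{0.55}$, we get $\sum_{t<j'}W_t\le-R^2/(2nT)\le-\alpha^{2.3}/\Ot(1)$. So $\hP$ has decreased by at least $2\alpha^{2.35}$ at time $j'$. Part (i), applied from $j'$ to $J$, gives (ii).

\emph{Step 3: the path stays in the ball.} Otherwise Lemma~\ref{lem:concave}, with $\bar x=x_0$, applies at $x_0,\dots,x_J$. Take $V=-ee^\top\nabla\Phi$ and put $\kappa_t=e^\top G_t$. Then
\[
2W_t=(e^\top s_t)\kappa_{t+1}-\tfrac\eta2\kappa_{t+1}^2\le(e^\top s_t)\kappa_{t+1}.
\]
Substitute $\kappa_{t+1}=\kappa_t+e^\top H_ts_t+\Ot(\norm{s_t}^2)$ and $s_t=\bar s_t+\sqrt{2\tau\eta}\,\zeta_t$. This gives
\[
2W_t\le(e^\top\bar s_t)(\kappa_t+e^\top H_t\bar s_t)+\sqrt{2\tau\eta}\,b_t^\top\zeta_t
+2\tau\eta\,(e^\top\zeta_t)(e^\top H_t\zeta_t)+\Ot(\norm{s_t}^3),
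\]
where $b_t=(\kappa_t+e^\top H_t\bar s_t)e+(e^\top\bar s_t)H_te$.

Since $e^\top\bar s_t=-\eta\kappa_t+e^\top\xi_t$, Young's inequality bounds the first term by
\[
-\tfrac\eta2\kappa_t^2+\Ot\big(\eta\norm{\bar s_t}^2+\norm{\xi_t}^2/\eta\big).
\]
Also $\norm{b_t}^2\le2\kappa_t^2+\Ot(\norm{\bar s_t}^2)$. By (P2) with $c=\frac14$ and by \eqref{errors}, the first, second and fourth terms together sum to at most $\Ot(\tau)$. The third term has conditional mean $2\tau\eta\,e^\top H_te$. Using (P3), Lemma~\ref{lem:concave} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\sum_{t<J}W_t&\le\tau\eta\sum_{t<J}e^\top H_te+\Ot\big(\tau+\tau\eta\sqrt J\big)\\
&\le-\frac{\tau T\alpha}{\Lambda}+\tau\Lambda\sqrt{TS_J}+\Ot(\alpha^{2.4})
\le-\frac{\alpha^{2.3}}{\Lambda}+\Ot(\alpha^{2.4}).
\end{align*}
Together with \eqref{master}, this proves (ii).
\end{proof}

\subsection{Removals Are Harmless}

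\begin{lemma}\label{lem:removal}
Up to epoch $k^*$, all filters have norm at most $\bar r+1$. If $C_1$ is large enough, all removals up to that epoch together change $f$ by at most $\delta/4$.
\end{lemma}

\begin{proof}
By \eqref{pyth}, a step that keeps filter $g$ changes its norm by
\[
-\alpha\lambda+\frac{\alpha^2\norm{[\nabla f_i]_g}^2}{2r_g}+\Ot(\alpha^4).
\]
So a quiet sweep changes the norm by $\eta\lambda\big(\alpha\sigma_g^2/(2\lambda r_g^3)-1\big)+\Ot(\alpha^3)$, evaluated at the start of the sweep. In the at most $n$ sweeps that remove another filter, the same formula holds with error $\Ot(\alpha^2)$. The perturbation adds a centered Gaussian of variance $2\tau\eta$ and an error $\Ot(\tau\eta)$. By (P3), over an interval of duration $t\ge1$ in which $g$ survives, its norm changes by
\begin{equation}\label{radial}
\lambda t\,\Big(\operatorname{avg}\frac{\alpha\sigma_g^2}{2\lambda r_g^3}-1+\Ot(\alpha^{0.25})\Big),
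\end{equation}
where the average is over the epochs of the interval. We also use the crude bound $\Ot(\alpha^{1.75})$ on the change of the norm in one epoch.

Suppose a norm exceeds $\bar r+1$ for the first time. It started at most at $\bar r$. By the crude bound there is a preceding interval of duration between $1$ and $2$ on which it exceeds $\bar r$. By the choice of $\bar r$, \eqref{radial} is negative on that interval. So the norm was above $\bar r+1$ earlier, a contradiction.

Now suppose $g$ is removed in the sweep that starts at $x_k$. Then $r_g(x_k)\le\rho+\Ot(\alpha^2)$, whereas $r_g\ge\rho$ at all earlier iterates. Put $t_0=1+\mu^{-1}\log(1/\rho)$, and take the interval of duration $t\in[t_0,t_0+1]$ that ends at $x_k$. It exists by the crude bound, because the initial norm is at least $1/P\ge4\rho$. On this interval $r_g\le2\rho$, and \eqref{radial} is at most $\Ot(\alpha^2)$. Hence the average in \eqref{radial} is at most $2$, and
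\[
\operatorname{avg}\sigma_g^2\le32P\rho^3 .
\]
Next, $\gamma_g\partial_{\gamma_g}f+a_g^\top\nabla_{a_g}f=\mu m_g+2\beta_g$. By Assumption~\ref{as:noise}, a quiet epoch therefore replaces $m_g$ by at most
\[
(1-\mu\eta)m_g+4\eta P\sigma_g+\Ot(\alpha^{1.75}).
\]
Each of the at most $n$ other epochs satisfies the same bound with error $\Ot(\alpha)$. Iterating over the interval shows that, at the moment of removal,
\[
m_g\le\rho B^2+4Pt\sqrt{32P\rho^3}+\Ot(\alpha^{0.75})\le P^{O(1)}\rho,
\]
where we used $\sqrt\rho\,\log(1/\rho)\le1$. The removal changes the output of the block by at most $|\gamma_g|\norm{a_g}\le m_g$. So it changes $f$ by at most $P^{O(1)}\rho$. There are at most $P$ removals, and the exponent does not depend on $C_1$. A large $C_1$ makes the total at most $\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} Let $k\le k^*$. Split the epochs before $k$ into at most $n$ epochs with a removal and at most $K/J+n+1$ quiet intervals of at most $J$ epochs each. Recall that $\hP=f+\Ot(\alpha)$. Lemma~\ref{lem:window}(i) and Lemma~\ref{lem:removal} give
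\[
f(x_k)\le f(x_0)+\delta/4+(K/J+n+1)\alpha^{2.45}+\Ot(\alpha)\le f(x_0)+\delta,
\]
since $K/J\le2\alpha^{-2.4}$. As $f\ge\frac\mu2\norm y^2$, we have $\norm y\le B$ at $x_{k^*}$. The filter norms are at most $\bar r+1$ there by Lemma~\ref{lem:removal}. Hence $k^*=K$, and (i) follows.

\emph{Part (ii).} Fix a residue modulo $J$, and cut the run at the epochs with that residue. At most $n+2$ of the pieces are incomplete or contain a removal. Every other piece that starts at a redundant iterate lowers $\hP$ by $\alpha^{2.35}$, by Lemma~\ref{lem:window}(ii). As in part (i), the remaining pieces raise $\hP$ by at most $1$ in total. Since $-1\le\hP=\Ot(1)$, only $\Ot(\alpha^{-2.35})$ pieces start at a redundant iterate. Summing over the residues, the number of redundant iterates is $\Ot(\alpha^{-4.55})=\Ot(\alpha^{0.05})K$.

Summing Lemma~\ref{lem:rough} over the at most $n+1$ maximal quiet intervals gives $\eta\sum_{k<K}\norm{G_k}^2=\Ot(1+\tau\eta K)$. So the average of $\norm{G_k}^2$ is $\Ot(\alpha^{2.5})$, and $\norm{G_k}>\alpha^{1.2}$ for only $\Ot(\alpha^{0.1})K$ epochs.

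Call $k<K$ \emph{good} if $x_k$ is irredundant and $\norm{G_k}\le\alpha^{1.2}$. All but $\delta K$ epochs are good. At a good epoch $\nabla f=\Ot(\alpha)$, so the last term of \eqref{Phi} has gradient $\Ot(\alpha^2)$. Hence the function
\[
\Phi_0=f+\sum_{g:\,[x]_g\neq0}\Big(\lambda r_g+\frac{\alpha\sigma_g^2}{4r_g^2}\Big)+\frac\alpha4\cdot\avg\norm{\nabla_yf_i}^2
\]
has gradient $\Ot(\alpha^{1.2})$. Its derivative in $r_g$ is $\lambda-\alpha\sigma_g^2/(2r_g^3)$. Therefore
\begin{equation}\label{law}
\frac{\alpha\sigma_g^2}{2\lambda r_g^3}=1+\Ot(\alpha^{0.2}).
\end{equation}
The gradient of $E$ is obtained from that of $\Phi_0$ by two changes. The derivatives in the $r_g$ are dropped. In the coefficient $\alpha/(4r_g^2)$ of $\nabla\sigma_g^2$, the norm $r_g$ is replaced by $(\alpha\sigma_g^2/(2\lambda))^{1/3}$. By \eqref{law}, both changes are $\Ot(\alpha^{1.2})$. So $\norm{\nabla E(x_k)}\le\delta\alpha$, which proves (ii).

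At a good epoch the columns of $A_l$ are linearly independent, so there are at most $2Nd$ of them. Widths never increase, so the bound holds at $x_K$. \qed

\subsection{Proof of Theorem~\ref{thm:arch}}

Consider measures of bounded total variation that converge weakly. The vectors $h_i^l$ converge, by induction on $l$, and then so do the $p_i^l$, by backward induction. So $\F$ is weakly lower semicontinuous, and its sublevel sets are weakly compact. By uniqueness, $\F(\nu)\to\F(\nu^*)$ forces $\nu\to\nu^*$ weakly. The functions $\chi_l:=\norm{\psi_l}^2$ then converge in $C^2$.

By Assumption~\ref{as:nondeg} we can therefore choose $\delta_0\in(0,\frac12]$ and, in each block, small disjoint geodesic balls around the atoms, such that every $\nu$ with $\F(\nu)\le\F(\nu^*)+2\delta_0$ has the following properties:
\begin{enumerate}[label=(\alph*)]
\item $\nu_l$ is nonzero on each ball;
\item $\chi_l\le\mu^2-\delta_0$ outside the balls;
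\item the Hessian of $\chi_l$ is at most $-\delta_0I$ on the balls.
\end{enumerate}
Property (a) proves that the widths $w_l^*$ are minimal. By Theorem~\ref{thm:main}(i), all iterates satisfy (a)--(c). In particular $w_l(x_K)\ge w_l^*$. Note also that $1/\delta_0\le1/\delta\le P$.

Take a good epoch and a nonzero filter $g\in\G_l$. By \eqref{law}, $1/\sigma_g=\Ot(1)$. Since $\sigma_g=\Ot(|\gamma_g|)$, also $1/|\gamma_g|=\Ot(1)$. The components of $\nabla f=\Ot(\alpha)$ that belong to unit $g$ read
\[
\mu a_g-\gamma_g\psi_l(u_g)=\Ot(\alpha),\qquad
\mu\gamma_g-a_g^\top\psi_l(u_g)=\Ot(\alpha),\qquad
\gamma_g\,\partial_u\psi_l(u_g)^\top a_g=\Ot(\alpha).
\]
Substituting the first relation into the other two gives $\chi_l(u_g)=\mu^2+\Ot(\alpha)$ and $\nabla\chi_l(u_g)=\Ot(\alpha)$. By (b), $u_g$ lies in one of the balls.

Suppose two nonzero filters $g,g'$ of block $l$ lie in the same ball. By (c), $\norm{u_g-u_{g'}}=\Ot(\alpha)$. The contribution of $g$ has the form $Z(u_g)\gamma_ga_g$, where the matrix function $Z$ is common to the block and $\Ot(1)$-Lipschitz. Dividing it by $\gamma_g^2$ gives
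\[
Z(u_g)\psi_l(u_g)/\mu+\Ot(\alpha),
\]
and likewise for $g'$. Let $\omega$ have entries $\gamma_g^{-2}$ at $g$, $-\gamma_{g'}^{-2}$ at $g'$, and zero elsewhere. Then $A_l\omega=\Ot(\alpha)$ and $\norm\omega\ge B^{-2}$. This contradicts irredundancy, because $R=\alpha^{0.55}$.

So each ball contains at most one filter at a good epoch. Widths never increase, and hence $w_l(x_K)\le w_l^*$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Lemma~\ref{lem:sweep}, Lemma~\ref{lem:rough} and formula \eqref{radial} use only scale invariance and smoothness on compact sets. They apply with every $f_i$ equal to $f$, with constants that now depend on the fixed problem. Consider a run of duration $O(1/\alpha)$, stopped if some filter norm exceeds its initial value by $1$.

Between removals, Lemma~\ref{lem:rough} shows that $f$ increases by $o(1)$, so $y$ stays in a bounded set. A removal does not change $y$, and $f$ is bounded when $y$ is. By induction over the at most $n$ removals, $y$ and $f$ are bounded independently of $\alpha$. Since $\nabla\Phi=\nabla f+O(\alpha)$, Lemma~\ref{lem:rough} then gives $\eta\sum_k\norm{\nabla f(x_k)}^2=O(1)$.

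Now $\sigma_g=r_g\norm{[\nabla f]_g}$. So the term of \eqref{radial} that contains $\sigma_g$ is $O(\alpha)$ over the whole run. Hence
\[
r_g(x_k)=r_g(x_0)-\lambda\eta k+o(1)
\]
as long as $g$ survives. The run is therefore never stopped, and $g$ is removed when this quantity falls below $\rho$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\norm y\le B+1$ and fix a nonzero filter $g\in\G_l$. Put $v_i=(h_i^{l-1},z_i)$ and $\pi_i=\gamma_ga_g^\top p_i^l$. Then $\norm{v_i}\le\bar h:=2+(B+1)^2$, and
\[
|\beta_g|\le\avg|\pi_i|,\qquad
r_g\norm{[\nabla f_i]_g}=|\pi_i|\,\varsigma'(u_g^\top v_i)\,\operatorname{dist}(v_i,\R u_g).
\]
At most one index has $\operatorname{dist}(v_i,\R u_g)<\theta/2$. Otherwise two of the unit vectors $z_i$ would lie at distance less than $\theta/2$ from a common line, and the sine of their angle would be less than $\theta$. The indices other than this one contribute at most $2\sigma_g/(\theta\varsigma'(\bar h))$ to the bound on $|\beta_g|$.

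Each block is $(1+(B+1)^2)$-Lipschitz in its input, so $\norm{p_i^l}\le(1+(B+1)^2)^{D-1}$. The exceptional index therefore contributes at most $\norm{p_i^l}m_g/(2N)\le\mu m_g/4$. This proves Assumption~\ref{as:noise}.

The functions $\varsigma$ and $\varsigma'$ are analytic in a strip around the real axis. By Bernstein's approximation theorem, polynomials of degree $j$ approximate them on $[-\bar h,\bar h]$ with error $C'e^{-j/C'}$, where $C'$ depends only on $B$. At a good epoch, substitute these polynomials into the columns of $A_l$, keeping all $h_i^{l-1}$ and $p_i^l$ fixed. For $j$ equal to a suitable multiple of $\log(1/\alpha)$, depending only on $B$, this changes $A_l$ by at most $R$ in norm.

Each new column is the value of one map, common to the block, that is linear in $\gamma_ga_g$ and polynomial of degree at most $j+1$ in $u_g$. So the new matrix has rank at most $d(j+2)^q$. Its kernel is trivial, by irredundancy. Hence $w_l\le d(j+2)^q$ at that epoch and at all later ones. \qed

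\end{document}
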